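# The Optimal Exponent for Private Stationary Points on the Simplex is 5/8

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that privately reweights a public sample may have to settle for a stationary point of a non-convex function of the weights. For smooth objectives on the simplex whose gradient has $\ell_\infty$-sensitivity $1/n$, Bassily, Mohri and Suresh gave an $(\varepsilon,\delta)$-differentially private Frank-Wolfe algorithm with stationarity gap $\tilde O((\varepsilon n)^{-1/2})$. The available lower bound, of order $n^{-2/3}$, comes from convex objectives. We show that the optimal exponent is $5/8$. A sparse warm start gives a gap of $\tilde O((\varepsilon n)^{-5/8})$. Our main result is that every private algorithm, regardless of its running time or its access to the objective, incurs a gap of $(\varepsilon n)^{-5/8-o(1)}$, already in dimension $\varepsilon n$. Non-convexity therefore raises the cost of privacy by a polynomial factor. The proof builds objectives recursively from graphs of large girth.

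## 1 Introduction

In domain adaptation from a public source, the learner chooses weights for a labeled public sample so that it resembles an unlabeled private one. Bassily, Mohri and Suresh [BMS22] proposed choosing the weights and the predictor together. Their objective is non-convex, and it is not an average of per-record losses, since the private data enter through a smoothed spectral norm. They therefore analyzed a general problem: privately find a stationary point of a smooth function, given only that its gradient has low sensitivity. In their application, the only step that needs noise is the update of the weights, over the simplex. Their guarantee for it is a stationarity gap of $\tilde O((\varepsilon n)^{-1/2})$.

For convex objectives on polytopes, Talwar, Thakurta and Zhang [TTZ15] obtained an excess risk of $\tilde O((\varepsilon n)^{-2/3})$, and a nearly matching lower bound for constant $\varepsilon$. Their lower bound also applies to the gap. Non-convex population risks over polytopes were studied in [BGM21]. For Euclidean finite sums in dimension $d$, [ABG+23] gave the rate $\tilde O((\sqrt d/\varepsilon n)^{2/3})$ and a convex lower bound of order $\sqrt d/\varepsilon n$. Lowy, Ullman and Wright [LUW24] improved that rate for $d<\varepsilon n$ with a warm start. To our knowledge, the exponent for the simplex problem of [BMS22] was known only to lie between $1/2$ and $2/3$.

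We prove that it equals $5/8$. The upper bound (Section 4) is a short combination of the warm start of [LUW24] with Maurey's sampling argument [Pis81]. The lower bound (Section 6) is our main contribution. Its difficulty is that the output is a single point. An objective can force gradient methods to read a great deal of private information along their way, but another algorithm might reach the same point and reveal much less. Our objective reuses its coordinates many times. Each time, it stores the result in a shorter code that is just as hard to produce privately. It also has no other stationary points, saddle points included.

Several ingredients have precedents. Gated chains without spurious stationary points appear in the oracle lower bounds of [CDHS20]. Averaging along a geodesic toward a root is the usual proof that trees have property A [Yu00]. Our final counting argument is a form of the failure of that property for graphs of large girth [Wil11]. Our encoding of vertices by datasets uses $\mathbb Z_2$-homology covers, as in [AGS12].

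Section 2 fixes the notation and Section 3 recalls the Frank-Wolfe analysis. Section 5 develops the low-sensitivity functions from which the hard objective is assembled.

## 2 Preliminaries

**Optimization scenario:** Let $\mathcal Q\subset\mathbb R^m$ be a polytope with $J$ vertices and $\ell_1$-diameter at most $2$, such as the simplex $\Delta_m$. Two datasets in $\mathcal Z^n$ are *neighbors* if they differ in one record. A family $(f_T)_{T\in\mathcal Z^n}$ is *admissible* if, for all $q,q'\in\mathcal Q$ and all neighbors $T,T'$,
$$\|\nabla f_T(q)\|_\infty\le1,\qquad \|\nabla f_T(q)-\nabla f_T(q')\|_\infty\le\|q-q'\|_1,\qquad \|\nabla f_T(q)-\nabla f_{T'}(q)\|_\infty\le \frac1n .$$
These are the normalized assumptions of [BMS22, Section 6] on the polyhedral variable. The algorithm knows the family. The *stationarity gap* is $\mathrm{Gap}_f(q)=\max_{q'\in\mathcal Q}\langle\nabla f(q),q-q'\rangle$.

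**Differential privacy:** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if $\Pr[\mathcal A(T)\in O]\le e^\varepsilon\Pr[\mathcal A(T')\in O]+\delta$ for all neighbors and all events $O$. We assume $0<\varepsilon\le1$ and use two standard facts [DR14].

- For a score of sensitivity $s$ on a finite set $\mathcal C$, the exponential mechanism is $(\varepsilon,0)$-private. With probability $1-\beta$, it comes within $O(s\log(|\mathcal C|/\beta)/\varepsilon)$ of the minimum.
- For a small absolute constant $c$, an adaptive composition of $I$ mechanisms with parameter $c\varepsilon/\sqrt{I\log(1/\delta)}$ is $(\varepsilon/3,\delta)$-private.

**Registers:** A *register* is a block of variables $y\in\mathbb R^B$, with the normalized norm $\|y\|=\frac1B\sum_a|y_a|$. The norm of a tuple of registers is the sum of their norms. We write
$$\|g\|_{\rm BL}=\sup|g|+\mathrm{Lip}(g),\qquad \partial^+g(z;h)=\limsup_{\lambda\downarrow0}\frac{g(z+\lambda h)-g(z)}\lambda .$$
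The norm $\|\cdot\|_{\rm BL}$ is submultiplicative. Fix a smooth function $\Gamma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\Gamma'>0$ in between. If $g,g'$ are $O(1)$-Lipschitz, then $\|\Gamma(g)-\Gamma(g')\|_{\rm BL}=O(\|g-g'\|_{\rm BL})$.

**Graphs:** Graphs are viewed as metric spaces with edges of length one, and paths are simple. Vectors and functions indexed by vertices are extended linearly along edges. The *drift* of a family $(g_v)$ is $\mathrm{dr}(g)=\max_{v\sim v'}\|g_v-g_{v'}\|_{\rm BL}$.

## 3 Background on private Frank-Wolfe bounds

Consider the steps $q^{t+1}=(1-\eta)q^t+\eta v^t$, where the vertex $v^t$ minimizes $\langle\nabla f(q^t),\cdot\rangle$ up to an error $\nu$. Smoothness gives
$$f(q^{t+1})\le f(q^t)-\eta\big(\mathrm{Gap}_f(q^t)-\nu\big)+2\eta^2 .$$
Summing over $I$ steps,
$$\min_{t<I}\mathrm{Gap}_f(q^t)\le\frac{f(q^0)-\min f}{\eta I}+2\eta+\nu. \tag{1}$$
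Private selection of the vertices allows $\nu=\tilde O(\sqrt I/\varepsilon n)$. With an arbitrary $q^0$, this is the $\tilde O((\varepsilon n)^{-1/2})$ bound of [BMS22].

## 4 Two-stage private algorithm

The first term of (1) can be reduced by searching globally among sparse points.

**Algorithm 1.** Let $k=\lceil(\varepsilon n)^{1/2}\rceil$, $I=\lceil(\varepsilon n)^{3/4}\rceil$ and $\eta=(\varepsilon n)^{-5/8}$. Fix a point $q^\circ\in\mathcal Q$.

1. Select $q^0$ among the averages of $k$ vertices, by the exponential mechanism with parameter $\varepsilon/3$ and score $f_T(q)-f_T(q^\circ)$.
2. Run $I$ Frank-Wolfe steps. Select each vertex by the exponential mechanism with parameter $c\varepsilon/\sqrt{I\log(1/\delta)}$ and score $\langle\nabla f_T(q^t),v-q^t\rangle$.
3. Return an iterate selected by the exponential mechanism with parameter $\varepsilon/3$ and score $\mathrm{Gap}_{f_T}$.

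**Theorem 1.** *Let $\varepsilon n\ge1$ and $\delta,\beta\in(0,1/2)$. For every admissible family, Algorithm 1 is $(\varepsilon,\delta)$-private. With probability at least $1-\beta$, its output has gap*
$$O\!\left(\frac{\sqrt{\log(1/\delta)}\,\log(Jn/\beta)}{(\varepsilon n)^{5/8}}\right).$$

The proof is in Appendix A. It also covers the product domains of [BMS22] when the gradient in the Euclidean variable has zero sensitivity, as in their application. The first stage takes exponential time.

**Remark.** For convex objectives, the first stage can be replaced by the algorithm of [TTZ15], whose excess is $\tilde O((\varepsilon n)^{-2/3})$. Then (1), with $I\approx1/\eta=(\varepsilon n)^{2/3}$, gives a gap of $\tilde O((\varepsilon n)^{-2/3})$.

## 5 Low-sensitivity distance functions on graphs

Let $D$ be a sufficiently large integer, and set
$$M=4^D,\qquad K=M^{5D},\qquad B_0=2K,\qquad B_i=K/M^i\quad(1\le i\le D),\qquad Q=\sqrt K/16 .$$
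Let $\ell$ be the largest odd integer at most $\sqrt M/50$. We use the constants $\kappa=2^{-48}$, $\theta=\kappa/20$ and $\zeta=2^{-30}\kappa$. From now on, $O(\cdot)$ hides absolute constants only. Note that $M^{O(1)}=2^{O(D)}$.

### 5.1 A tower of graphs

A vertex of $H_{i+1}$ will determine $M$ points of $H_i$. One step in $H_{i+1}$ moves each of them by only about $M^{-1/2}$, yet a long path must move one of them far.

**Lemma 1.** *There are finite $20$-regular graphs $H_1,\dots,H_D$ of arbitrarily large girth, and maps*
$$\psi_i:V(H_i)\to\{0,1\}^{B_i},\qquad \psi_0:V(H_1)\to[0,1]^{B_0},\qquad t_1,\dots,t_M:V(H_{i+1})\to H_i,$$
*with the following properties.*

*(a) For $i\ge1$, one step changes one coordinate of $\psi_i$. For every $y$, the set $\{u:\|y-\psi_i(u)\|\le4\theta\}$ contains no path with $\kappa B_i$ edges.*

*(b) One step changes each coordinate of $\psi_0$ by $O(1/Q)$. The ends $v,v'$ of any path with $Q^2$ edges satisfy $\frac1{B_0}\|\psi_0(v)-\psi_0(v')\|_2^2\ge\frac18$.*

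*(c) One step in $H_{i+1}$ moves each $t_l$ by at most $1/\ell$ along an edge of $H_i$. The ends $v,v'$ of any path with $MB_i$ edges satisfy $\mathrm{dist}(t_l(v),t_l(v'))>B_i$ for some $l$.*

The proof is in Appendix B. We always take the girth above $100MK$, so all the balls considered below are isometrically embedded trees.

### 5.2 Pointers

The vertex $v$ plays the role of the dataset. We next show that rough information $x$ about $v$ is enough to name a point close to $v$ in a stable way.

Let $\rho_u$, for $u\in V(H)$, be $1$-Lipschitz functions on a normed space. Assume that, for every $x$, the set $\{u:\rho_u(x)\le3\theta\}$ contains no path with $\Lambda$ edges. Let $R$ be a positive integer, let the girth exceed $10(\Lambda+R)$, and put $X_v=\{x:\rho_v(x)<\theta\}$.

For $x\in X_v$, draw $\vartheta\in[\theta,2\theta]$ and $s\in\{1,\dots,R\}$ uniformly and independently. The component of $v$ in $\{u:\rho_u(x)\le\vartheta\}$ is a tree. The *pointer* $p_v(x)$ is the point within distance $s$ of $v$ that is closest to the center of this tree.

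**Lemma 2.** *(a) For $x\in X_v$ and $x'$ close enough to $x$, using the same $\vartheta$ and $s$,*
$$\mathbb E\,\mathrm{dist}(p_v(x),p_v(x'))\le2\Lambda\|x-x'\|/\theta .$$

*(b) Let $g(p,x)$ be $a$-Lipschitz in $p$ and $b$-Lipschitz in $x$, and put $G_v(x)=\mathbb E\,g(p_v(x),x)$. Then $G_v$ is locally $(b+2a\Lambda/\theta)$-Lipschitz on $X_v$. For $v\sim v'$, the function $G_v-G_{v'}$ on $X_v\cap X_{v'}$ is bounded by $a$ and is locally $2(b+a\Lambda/\theta)/R$-Lipschitz.*

### 5.3 Wells

The function $\|y-\psi_i(v)\|$ has drift of order one, since a step can reverse the sign of a partial derivative. Pointers give a substitute with drift $O(1/B_i)$.

Call $y$ *near* for $v$ if $\|y-\psi_i(v)\|\le\theta/20$, *far* if $\|y-\psi_i(v)\|\ge\theta/4$, and *intermediate* otherwise.

**Lemma 3.** *For each $i\ge1$, there are $O(1)$-Lipschitz functions $W_v,\chi_v:\mathbb R^{B_i}\to[0,1]$, indexed by $V(H_i)$ and of drift $O(1/B_i)$, such that $\chi_v(y)=1$ whenever $\|y-\psi_i(v)\|\ge0.21\,\theta$. Moreover, let $h=\psi_i(v)-y$ and $\|y'-y\|\le\zeta$. Then, for an absolute constant $c>0$:*

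- *if $y$ is near, $\chi_v=0$ on a neighborhood of $y'$;*
- *if $y$ is intermediate, $\partial^+W_v(y';h)\le-c\|h\|$;*
- *if $y$ is far, $\chi_v=1$ on a neighborhood of $y'$, and $\partial^+W_v(y';h)\le0$.*

Lemmas 2 and 3 are proved in Appendix C.

## 6 Lower bound

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/20$ and $m\ge\varepsilon n\ge C$. There are a finite set $\mathcal Z$ and an admissible family $(f_T)_{T\in\mathcal Z^n}$ on $\Delta_m$ such that every $(\varepsilon,\delta)$-private algorithm $\mathcal A$ satisfies, for some $T$,*
$$\Pr\Big[\mathrm{Gap}_{f_T}(\mathcal A(T))\ge(\varepsilon n)^{-5/8}\,2^{-C\sqrt{\log(\varepsilon n)}}\Big]\ge\frac16 .$$

### 6.1 The objective

We use one register $x\in\mathbb R^{B_0}$ at level $0$, $M$ registers in $\mathbb R^{B_i}$ at each level $1\le i<D$, and one register in $\mathbb R^{B_D}$ at level $D$.

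For $v\in V(H_i)$, we define a *task* $C^i_v(y,z)$. Here $y\in\mathbb R^{B_i}$, and $z$ consists of all the registers below level $i$. The task drives $y$ toward $\psi_i(v)$, using $z$ as workspace.

First define the *pull*
$$P^i_v(y,z)=\mathbb E\min\{\|y-\psi_i(p_v(z))\|,\,5\}.$$
Its pointer uses $R=\zeta B_i$ and the following functions.

- For $i=1$, take $\rho_u=\frac1{8B_0}\|\bar x-\psi_0(u)\|_2^2$ and $\Lambda=Q^2$, where $\bar x$ is $x$ clipped coordinatewise to $[-3,4]$.
- For $i\ge2$, take $\rho_u=\max_l\|y_l-\psi_{i-1}(t_l(u))\|$ and $\Lambda=MB_{i-1}$, where $y_1,\dots,y_M$ are the registers of level $i-1$.

Let $A$ be a large absolute constant and put $A_i=A^{i+1}M^{i+2}$. The first task is
$$C^1_v=A_0\,\rho_v(x)+\big(1-\Gamma(10\rho_v(x)/\theta-1)\big)P^1_v. \tag{2}$$
For $v\in V(H_{i+1})$, let $y_1,\dots,y_M$ be the registers of level $i$ and let $z_{<i}$ be the lower ones. Write $t_l=t_l(v)$ and $\chi_l=\chi_{t_l}(y_l)$, and set
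$$\pi_l=\chi_l\prod_{j<l}(1-\chi_j)\quad(1\le l\le M),\qquad \pi_0=\prod_{j\le M}(1-\chi_j).$$
Then
$$C^{i+1}_v=A_i\sum_{l=1}^MW_{t_l}(y_l)+\sum_{l=1}^M\pi_l\,C^i_{t_l}(y_l,z_{<i})+\pi_0\,P^{i+1}_v. \tag{3}$$
In (2) and (3), the coefficient of the pull vanishes unless $\rho_v<\theta/2$. The product is taken to be zero where the pull is undefined.

Thus the workspace serves the first incorrect register among $y_1,\dots,y_M$, while the wells hold the correct ones in place. Once all are correct, they provide a pointer that pulls $y$.

**Proposition 1.** *For $A$ large enough, and then $D$ large enough, the following hold for $1\le i\le D$.*

*(a) $0\le C^i_v\le2MA_{i-1}$. The function $C^i_v$ is $1$-Lipschitz in $y$, and $O(A_j)$-Lipschitz in each register of level $j<i$.*

*(b) $\mathrm{dr}(C^i)\le2^{O(D)}M^{-(5D+i)/2}$.*

*(c) Suppose that all coordinates of $(y,z)$ lie in $[-2,3]$ and that $y$ is far for $v$. Then there is a direction $h\ne0$ that moves one register straight toward a point with coordinates in $[0,1]$, such that*
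$$\partial^+C^i_v(y',z';h)\le-\Big(\frac12-\frac i{4D}\Big)\|h\|$$
*for all $(y',z')$ within $\ell_\infty$-distance $\zeta$ of $(y,z)$. If that register is $y$, then $h=\psi_i(v)-y$.*

The exponent comes from the following balance, in which we ignore factors $2^{O(D)}$. Level $i$ has strength $M^i$ and $K/M^i$ coordinates per register. After smoothing, every level therefore has smoothness $K$. The drift starts at $K^{-1/2}$ and falls by $\sqrt M$ per level, while the wells of level $i$ add $M^{2i}/K$. These two quantities meet at $M^i=K^{1/5}$, where the drift is $K^{-3/5}$. Dividing by the smoothness gives gap $K^{-1}$ and sensitivity $K^{-8/5}$.

**Proposition 2.** *Let $m\ge10K$. There are $1$-Lipschitz, $1$-smooth functions $f_v$ on $(\Delta_m,\|\cdot\|_1)$, indexed by $V(H_D)$, and numbers*
$$\alpha\ge2^{-O(D)}M^{-5D},\qquad\tau\le2^{O(D)}M^{-8D},$$
*with two properties. First, $\|\nabla f_v-\nabla f_{v'}\|_\infty\le\tau$ on $\Delta_m$ for $v\sim v'$. Second, for every $q$, the set $\{v:\mathrm{Gap}_{f_v}(q)<\alpha\}$ induces a forest. The bounds on $\alpha$ and $\tau$ do not depend on the girth.*

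Both propositions are proved in Appendix D.

### 6.2 From graphs to datasets

It remains to encode vertices by datasets with $O(1/\tau)$ records, and to define the objective on every dataset.

**Lemma 4.** *Let $N$ be a positive integer, and let $H$ be a finite connected $20$-regular graph of girth above $100N$. Let $(f_v)$ be $1$-Lipschitz, $1$-smooth functions whose gradients differ by at most $1/N$ across each edge. Put $n_0=10^8N$.*

*There are a finite set $\mathcal Z$, nonempty sets $\mathcal F_v\subset\mathcal Z^{n_0}$, and $1$-Lipschitz, $1$-smooth functions $(f_T)_{T\in\mathcal Z^{n_0}}$ of gradient sensitivity at most $5/N$, such that $f_T=f_v$ for $T\in\mathcal F_v$. For $v\sim v'$, there is a bijection $\mathcal F_v\to\mathcal F_{v'}$ that changes one record.*

Appendix E proves this lemma and then Theorem 2. The last step is a count. A private algorithm that succeeds must often return the same good point at both ends of an edge. A forest has too few edges to permit this in a $20$-regular graph.

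## 7 Conclusion

Under the assumptions of [BMS22], the optimal gap on the simplex is $(\varepsilon n)^{-5/8}$ for $m\ge\varepsilon n$, up to a factor $2^{O(\sqrt{\log\varepsilon n})}$ and logarithms of $m$, $n$ and $1/\delta$. The convex case is polynomially easier. The lower bound concerns this general class. It does not apply to their particular adaptation objective, or to averages of individually smooth losses, both of which have more structure. We do not know whether a polynomial-time algorithm can attain the exponent $5/8$.

## Appendix A. Proof of Theorem 1

All three scores have sensitivity at most $2/n$, so privacy follows by composition.

Let $q^*$ minimize $f_T$, and let $v_1,\dots,v_k$ be independent random vertices with mean $q^*$. The points $q_j=q^*+\frac1k\sum_{i\le j}(v_i-q^*)$ lie in $\mathcal Q$. They form a martingale with steps of $\ell_1$-norm at most $2/k$. Smoothness gives
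$$\mathbb Ef_T(q_j)\le\mathbb Ef_T(q_{j-1})+2/k^2 .$$
Hence some average of $k$ vertices has excess at most $2/k$.

There are at most $J^k$ such averages. With probability $1-\beta$, the following therefore hold together:
$$f_T(q^0)-\min f_T=O\Big(\frac{\log(J/\beta)}{\sqrt{\varepsilon n}}\Big),\qquad \nu=O\Big(\frac{\sqrt{I\log(1/\delta)}\,\log(JI/\beta)}{\varepsilon n}\Big),$$
and the last selection loses $O(\log(I/\beta)/\varepsilon n)$. Substituting in (1) proves the theorem. ∎

Now suppose, as in [BMS22], that there is a second variable $w$ in a compact convex set, with normalized smoothness and cross-smoothness constants, and that $\nabla_wf_T$ does not depend on $T$. Then $f_T-f_{T'}$ depends on $q$ alone. A minimizer $w(q)$ of $f_T(q,\cdot)$ can thus be chosen independently of $T$. Run the first stage on $f_T(q,w(q))$, applying the sampling argument with $w$ fixed at its globally optimal value. In the second stage, add noiseless Frank-Wolfe steps in $w$. This changes only the constant in front of $\eta$ in (1).

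## Appendix B. The tower of graphs

We use the following form of the local lemma.

**Lemma 5.** *Let the edges of a finite $20$-regular graph carry independent labels. Suppose that each path with $s$ edges has a bad event, determined by its labels, of probability at most $1000^{-s}$. Then some labeling avoids all the bad events.*

*Proof.* By the Lovász local lemma [EL75], it suffices to find $x_S\in(0,1)$ such that the event of each path $S$ has probability at most $x_S\prod_{S'}(1-x_{S'})$. The product is over the paths sharing an edge with $S$. Take $x_S=500^{-|S|}$. An edge lies on at most $s19^{s-1}$ paths with $s$ edges, so the weights of the paths through it sum to at most $1/2$. The product is therefore at least $2^{-|S|}$. ∎

### Proof of Lemma 1

Take a bipartite $20$-regular graph $G$ of the desired girth [ES63], with a proper $20$-edge-coloring. Each $H_i$ will be a finite cover of $G$. It inherits the degree, the coloring and the lower bound on the girth. Its paths shorter than the girth of $G$ project to paths of $G$.

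For each $i$, we label the edges of $G$ at random and bound two kinds of bad events, each by $2000^{-s}$ on paths with $s$ edges. Lemma 5 then gives a good labeling.

**Property (a).** The fiber of $H_i$ has a factor $\{0,1\}^{B_i}$, which defines $\psi_i$. Each edge of $G$ flips a uniformly random coordinate.

On a path with $s=\kappa B_i$ edges, the probability that more than $s/4$ edges repeat an earlier coordinate is at most $2^s\kappa^{s/4}=2^{-11s}$. Otherwise, the two ends have codes at distance at least $\kappa/2>8\theta$. They cannot both be within $4\theta$ of one point.

**Property (b).** The fiber of $H_1$ also has a factor $\mathbb Z_Q^K$. Each oriented edge of $G$ adds a uniformly random vector in $\{\pm1\}^K$. For $\phi\in\mathbb Z_Q^K$, let $\psi_0$ list the numbers $\frac12(1+\cos(2\pi\phi_r/Q))$ and $\frac12(1+\sin(2\pi\phi_r/Q))$.

Along a path with $s=Q^2$ edges, let $\sigma_r$ be the total increment of coordinate $r$. The mean squared distance between the ends equals
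$$\frac14\Big(1-\frac1K\sum_r\cos(2\pi\sigma_r/Q)\Big).$$
The cosines are independent, with mean $\cos(2\pi/Q)^{Q^2}\le1/4$. By Hoeffding's inequality, their average exceeds $1/2$ with probability at most $e^{-K/32}=e^{-8s}$.

**Property (c).** Subdivide each edge of $H_i$ into $\ell$ segments. If the edge has color $a$, color its segments $a,\star,a,\dots,\star,a$, which is possible because $\ell$ is odd. Each of the $21$ colors defines an involution that swaps the ends of its segments and fixes all other subdivision points.

The fiber of $H_{i+1}$ has $M$ factors equal to the set of subdivision points, and these define $t_1,\dots,t_M$. Each edge of $G$ applies an independent uniform color to each factor.

Along a path, each factor performs the random walk with operator $I-\mathcal L/21$, where $\mathcal L$ is the Laplacian of the subdivided graph. For the lengths considered here, its displacement is the same as on the subdivided infinite tree.

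Let $\varphi$ be finitely supported on that tree. Write $\mathcal E=\langle\varphi,\mathcal L\varphi\rangle$, and let $\mathcal E_e$ be the contribution of an original edge $e$. The adjacency operator of the $20$-regular tree has norm $2\sqrt{19}<10$ [Kes59]. Summing over original vertices and edges,
$$10\sum_u\varphi(u)^2\le\sum_{uu'}(\varphi(u)-\varphi(u'))^2\le\ell\,\mathcal E .$$
A subdivision point $t$ on $e$, with nearest original vertex $u$, satisfies $\varphi(t)^2\le2\varphi(u)^2+2\ell\mathcal E_e$. Each $u$ is used at most $10\ell$ times and each $e$ at most $2\ell$ times. Hence $\|\varphi\|_2^2\le6\ell^2\mathcal E$. Since also $\|\mathcal L\|\le40$, the walk operator has norm at most $1-1/(126\ell^2)$.

A ball of radius $B_i$ contains at most $20^{B_i+2}\ell$ subdivision points. After $s=MB_i\ge2500\ell^2B_i$ steps, the walk is therefore within $B_i$ of its start with probability at most $20\sqrt\ell\,e^{-17B_i}$.

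Up to color-preserving automorphisms of the tree, there are at most $20\ell$ starting points. The probability that all $M$ walks end within $B_i$ of their starts, for some choice of starts, is thus at most
$$\big(400\,\ell^{3/2}e^{-17B_i}\big)^M\le e^{-8s}.\qquad∎$$

## Appendix C. Pointers and wells

### C.1 Proof of Lemma 2

**(a)** A finite tree $S$ with center $c(S)$ and radius $r(S)$ satisfies
$$\max_{u\in S}\mathrm{dist}(p,u)=r(S)+\mathrm{dist}(p,c(S))$$
for every point $p$ of an ambient tree. Hence $S\subset S'$ implies $\mathrm{dist}(c(S),c(S'))\le r(S')-r(S)$.

Let $r(\vartheta)\le\Lambda/2$ be the radius of the component of $v$ for $x$ at threshold $\vartheta$. Let $\lambda=\|x-x'\|<\theta-\rho_v(x)$, with $\lambda\le\theta$. At threshold $\vartheta$, the components for $x$ and for $x'$ both lie between the components for $x$ at thresholds $\vartheta-\lambda$ and $\vartheta+\lambda$. Their centers are thus within $2(r(\vartheta+\lambda)-r(\vartheta-\lambda))$ of each other.

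Since $r$ is nondecreasing, the average of this quantity over $\vartheta$ is at most $2\Lambda\lambda/\theta$. Projection onto a ball in a tree is $1$-Lipschitz, which proves (a).

**(b)** The first assertion follows from (a). For the second, note that on $X_v\cap X_{v'}$ the vertices $v$ and $v'$ lie in the same component, so they use the same center $c$. Let $\Pi_{v,s}$ denote projection onto the ball of radius $s$ about $v$, and put
$$e(c,x)=\frac1R\sum_{s=1}^R\big[g(\Pi_{v,s}c,x)-g(\Pi_{v',s}c,x)\big].$$
If the geodesic from $v$ to $c$ passes through $v'$, then $\Pi_{v,s}c=\Pi_{v',s-1}c$. The sum telescopes to
$$e(c,x)=\frac1R\big[g(v',x)-g(\Pi_{v',R}c,x)\big].$$
Symmetrically, $e(c,x)=\frac1R[g(\Pi_{v,R}c,x)-g(v,x)]$ on the side of $v$. On the edge $vv'$, we have $e=0$.

These formulas agree at $v$ and at $v'$. So $|e|\le a$, and $e$ is $(a/R)$-Lipschitz in $c$ and $(2b/R)$-Lipschitz in $x$. Averaging over $\vartheta$ and using the bound on the centers from (a) finishes the proof. ∎

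### C.2 Proof of Lemma 3

Drop the index $i$. Use the pointer with $\rho_u(y)=\|y-\psi(u)\|$, $\Lambda=\kappa B$ and $R=\zeta B$. Lemma 1(a) gives its hypothesis, and $2\Lambda/\theta=40B$. The sets $X_v$ are convex. The map $\psi$ is $(1/B)$-Lipschitz, so $\|\psi(p_v(y))-\psi(v)\|\le\zeta$.

**A stable approximation.** On $X_v$, define
$$V_v(y)=\mathbb E\|y-\psi(p_v(y))\| .$$
Then $|V_v-\rho_v|\le\zeta$. By Lemma 2, $V_v$ is $41$-Lipschitz, and $\|V_v-V_{v'}\|_{\rm BL}=O(1/B)$ on $X_v\cap X_{v'}$.

**Radial averaging.** The function $V_v$ decreases over long moves toward $\psi(v)$, but we need it to decrease at every point. With $t_0=10^{-4}$, put
$$g_v(p,y)=\frac1{t_0}\int_0^{t_0}V_v\big(\psi(p)+e^{-t}(y-\psi(p))\big)\,dt,\qquad U_v(y)=\mathbb E\,g_v(p_v(y),y).$$
For $p$ within distance $R+1$ of $v$, the argument of $V_v$ stays in $X_v$ by convexity. The function $g_v$ is $41$-Lipschitz in $y$ and $(41t_0/B)$-Lipschitz in $p$. Hence $U_v$ is $O(1)$-Lipschitz, and
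$$|U_v-\rho_v|\le\zeta+2t_0\theta\le\theta/1000 .$$

For $v\sim v'$, write
$$U_v-U_{v'}=\mathbb E\big[g_v(p_v,y)-g_v(p_{v'},y)\big]+\mathbb E\big[(g_v-g_{v'})(p_{v'},y)\big].$$
On $X_v\cap X_{v'}$, the first term has norm $O(1/B)$ by Lemma 2(b). So does the second, because $g_v-g_{v'}$ is bounded by $O(1/B)$ and has Lipschitz constants $O(1/B)$ in $y$ and $O(1/B^2)$ in $p$.

**Descent.** Let $y'\in X_v$ satisfy $\rho:=\rho_v(y')\ge\theta/25$, and let $\|h-(\psi(v)-y')\|\le\zeta$. Fix $p$ within distance $R$ of $v$. Moving $y'$ toward $\psi(p)$ shifts the interval of integration. The derivative of $g_v(p,\cdot)$ in the direction $\psi(p)-y'$ is therefore
$$\frac{V_v\big(\psi(p)+e^{-t_0}(y'-\psi(p))\big)-V_v(y')}{t_0}\le-0.99\rho+\frac{3\zeta}{t_0}.$$
Replacing that direction by $h$ adds at most $82\zeta$. By Lemma 2(a), the motion of the pointer adds at most $40\cdot41\,t_0(\rho+\zeta)$. Since $\zeta\le10^{-7}\theta$, we obtain
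$$\partial^+U_v(y';h)\le-\rho/2. \tag{4}$$

**The functions.** On $X_v$, set
$$W_v=\Gamma(2U_v/\theta),\qquad\chi_v=\Gamma(10U_v/\theta-1),$$
and set both equal to $1$ elsewhere. Both already equal $1$ where $\rho_v\ge0.51\theta$, so the Lipschitz and drift bounds hold globally. Also $\chi_v=1$ where $\rho_v\ge0.21\theta$.

Let $\|y'-y\|\le\zeta$.

- If $y$ is near, then $U_v(y')<0.1\theta$, so $\chi_v$ vanishes around $y'$.
- If $y$ is intermediate, then $2U_v(y')/\theta\in[0.09,0.51]$. There $\Gamma'$ is bounded below, and (4) gives the claim.
- If $y$ is far, then $\rho_v(y')>0.21\theta$, so $\chi_v=1$ around $y'$. Either (4) applies or $W_v$ is locally constant. ∎

## Appendix D. Analysis of the objective

### D.1 The pulls

We check the hypothesis of Lemma 2. In both cases, $\rho_u$ is $1$-Lipschitz.

For $i=1$, two vertices with $\rho_u\le3\theta$ have images under $\psi_0$ at mean squared distance at most $96\theta<1/8$. Lemma 1(b) applies.

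For $i\ge2$, suppose that $\rho_u\le3\theta$ along a path. For each $l$, the vertices nearest to $t_l(u)$ form a connected subset of $\{u':\|y_l-\psi_{i-1}(u')\|\le4\theta\}$. By Lemma 1(a), each $t_l$ moves by at most $\kappa B_{i-1}+1\le B_{i-1}$. By Lemma 1(c), the path has fewer than $MB_{i-1}$ edges.

In both cases $\Lambda/B_i\le M^2$. Lemma 2 shows that, on its domain, $P^i_v$ is $1$-Lipschitz in $y$ and locally $O(M^2)$-Lipschitz in $z$, with drift $O(M^2/B_i)$.

By Lemma 3, $\pi_0$ vanishes unless $\rho_v<\theta/2$. This remains true if each $t_l$ is moved by a distance at most one. In (2), the coefficient vanishes unless $\rho_v<\theta/5$. For $v\sim v'$, we have $|\rho_v-\rho_{v'}|\le\theta/4$. Consequently, all the products with pulls used below are supported well inside the domains of those pulls, and the local Lipschitz bounds become global.

Finally, suppose that $y$ is far and has coordinates in $[-2,3]$. Let $h=\psi_i(v)-y$ and $\|y'-y\|_\infty\le\zeta$. The truncation at $5$ is inactive. For each value $p$ of the pointer, convexity bounds the derivative of $\|\cdot-\psi_i(p)\|$ at $y'$ along $h$ by
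$$\|y'+h-\psi_i(p)\|-\|y'-\psi_i(p)\|\le4\zeta-\|h\| .$$
The pointer does not depend on $y$. Therefore
$$\partial^+P^i_v(y',z';h)\le-\|h\|/2. \tag{5}$$

### D.2 Proof of Proposition 1

**(a)** The bounds for (2) follow from $0\le\rho_v\le2$ and Section D.1. Its second term is $O(M^2)=O(A_0/A)$-Lipschitz in $x$.

In (3), $(\pi_0,\dots,\pi_M)$ is a probability vector that depends only on the registers of level $i$. This gives the bound on the values by induction. It also shows that the Lipschitz constants in $y$ and in the lower registers do not increase.

The vector $\pi$ is affine in each $\chi_l$, so $\sum_j|\partial\pi_j/\partial\chi_l|\le2$. The last two terms of (3) thus have, together, a Lipschitz constant in $y_l$ of
$$O(MA_{i-1}+M^2)=O(A_i/A), \tag{6}$$
where the implied constant does not depend on $A$. The wells contribute $O(A_i)$.

**(b)** For $i=1$, the difference $\rho_v-\rho_{v'}$ is affine in $\bar x$, and Lemma 1(b) bounds its norm by $O(1/Q)$. Hence
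$$\mathrm{dr}(C^1)=O(A_0/Q+M^2/B_1)\le2^{O(D)}M^{-5D/2}.$$

In (3), keep the pull fixed and move each $t_l$ by at most $\sigma\le1$ along an edge. There are three contributions to the change in $\|\cdot\|_{\rm BL}$.

- The wells change by $O(\sigma MA_i/B_i)$.
- Each $\pi_j$ changes by $O(\sigma M/B_i)$, by telescoping the product. It multiplies a function of norm $O(A_i)$.
- The tasks change by at most $\sigma\,\mathrm{dr}(C^i)$ each. For any functions $G_l$, we have $\|\sum_l\pi_lG_l\|_{\rm BL}=O(\max_l\|G_l\|_{\rm BL})$, because $\sum_j|\partial\pi_j/\partial\chi_l|\le2$ and the norm on the variables is the sum over registers.

The total change is
$$O(\sigma)\big(\mathrm{dr}(C^i)+M^3A_i/B_i\big). \tag{7}$$
Taking $\sigma=1/\ell$ and adding the drift of the pull gives
$$\mathrm{dr}(C^{i+1})\le O(M^{-1/2})\,\mathrm{dr}(C^i)+2^{O(D)}M^{2i-5D}.$$
For $i\le D$, we have $2i-5D\le-(5D+i)/2$. Unrolling the recursion over at most $D$ levels proves (b).

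**(c)** We use induction on $i$.

Let $i=1$. If $\rho_v(x)\le\theta/20$, the coefficient of the pull equals $1$ around every perturbed point, and (5) applies. Otherwise take $h=\psi_0(v)-x$, so that $\|h\|\le3$. At a perturbed point, the derivative of $\rho_v$ along $h$ is at most
$$-2\rho_v(x)+\zeta\le-\theta/20 .$$
The second term of (2) is $O(A_0/A)$-Lipschitz in $x$. For large $A$, the total derivative is thus at most $-\|h\|$.

For the step from $i$ to $i+1$, let $u_l$ be the vertex nearest to $t_l(v)$. Let $C^\circ$ be (3) with each $t_l$ replaced by $u_l$ and with the same pull. By (7) and (b),
$$\mathrm{Lip}(C^{i+1}_v-C^\circ)\le2^{O(D)}M^{-5D/2}\le\frac1{4D}.$$
It therefore suffices to find a direction for $C^\circ$ with constant $\frac12-\frac i{4D}$. Classify each $y_l$ with respect to $u_l$.

*Case 1: some $y_l$ is intermediate.* Take $h=\psi_i(u_l)-y_l$. By Lemma 3 and (6), the derivative is at most $-(cA_i-O(A_i/A))\|h\|$. This is at most $-\|h\|$ for large $A$.

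*Case 2: none is intermediate, and $y_l$ is the first far register.* Around every perturbed point, $\pi_l=1$ and all other weights vanish. There,
$$C^\circ=A_i\sum_jW_{u_j}(y_j)+C^i_{u_l}(y_l,z_{<i}).$$
Use the direction given by induction for $C^i_{u_l}$. If it moves a lower register, the wells are unchanged. If it moves $y_l$, it equals $\psi_i(u_l)-y_l$, and the well has nonpositive derivative by Lemma 3.

*Case 3: all are near.* Then $\pi_0=1$ around every perturbed point, and (5) applies to $y$. ∎

### D.3 Proof of Proposition 2

Let $z$ now denote all the registers, including the top register $y$. There are at most $DM$ registers and at most $5K$ coordinates. For a coordinate $a$ of level $j$, put $\omega_a=z_a/B_j$, so that $\|\omega\|_1=\|z\|$.

**Confinement and smoothing.** For each coordinate $a$ of level $j$, add to $C^D_v$ the term
$$C'A_j\,\mathrm{dist}(z_a,[-1,2])/B_j .$$
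The absolute constant $C'$ is chosen so that $C'A_j$ exceeds the Lipschitz constant in Proposition 1(a) by at least one. Convolve the sum with a product of copies of a fixed smooth density supported on $[-\zeta,\zeta]$, one for each $z_a$. Call the result $F_v$, and view it as a function of $\omega$.

A partial derivative of level $j$ is $O(A_j)$. For coordinates of levels $j'\le j$, place the level-$j'$ derivative on the function and the level-$j$ derivative on the density. The mixed partial derivative is then $O(A_{j'}B_j)\le O(A_jB_j)$. Thus all first and second partial derivatives are bounded by a number $L$ with
$$K\le L\le2^{O(D)}K .$$
Also $\|\nabla F_v-\nabla F_{v'}\|_\infty\le\mathrm{dr}(C^D)\le2^{O(D)}M^{-3D}$ for $v\sim v'$.

**Points with small gradient.** If $z_a\notin[-2,3]$, then $\partial F_v/\partial\omega_a$ has the sign of $\omega_a$ and magnitude at least $1$.

Suppose instead that all coordinates lie in $[-2,3]$ and that $y$ is far. Take the direction $h$ of Proposition 1(c). It aims at a point with coordinates in $[0,1]$, so it does not increase the confinement terms at any perturbed point. Averaging over the perturbation, the derivative of $F_v$ along $h$ is at most $-\|h\|/4$.

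In either case,
$$y\text{ is far for }v\quad\Longrightarrow\quad\|\nabla F_v\|_\infty\ge1/4. \tag{8}$$

**The gap.** Restrict $F_v$ to the $\ell_1$-ball of radius $\Sigma=6DM$. Its gap there is $\langle\nabla F_v,\omega\rangle+\Sigma\|\nabla F_v\|_\infty$. Coordinates with $z_a\notin[-2,3]$ contribute nonnegatively to the inner product. The other coordinates have total $\ell_1$-mass at most $3DM=\Sigma/2$. So the gap is at least $\frac\Sigma2\|\nabla F_v\|_\infty$.

Since $m\ge10K$, there is a linear map $q\mapsto\omega(q)$ from $\Delta_m$ onto this ball: send vertices to the points $\pm\Sigma e_a$, and any remaining vertices to zero. Such a map preserves the gap. Set
$$f_v(q)=\frac{F_v(\omega(q))}{L\Sigma^2},\qquad\alpha=\frac1{8L\Sigma},\qquad\tau=\frac{\mathrm{dr}(C^D)}{L\Sigma}.$$
All entries of the gradient and Hessian of $f_v$ are at most $1$ in absolute value. Hence $f_v$ is $1$-Lipschitz and $1$-smooth for $\|\cdot\|_1$. The numbers $\alpha$ and $\tau$ satisfy the stated bounds.

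By (8), $\mathrm{Gap}_{f_v}(q)<\alpha$ implies $\|y-\psi_D(v)\|<\theta/4$, where $y$ is determined by $q$. By Lemma 1(a), the set of such $v$ contains no path with $\kappa B_D$ edges. Since the girth is larger, it contains no cycle. ∎

## Appendix E. Datasets and the privacy argument

### E.1 Proof of Lemma 4

**Records.** Color the edges of $H$ independently and uniformly with $n_0$ colors. A path with $s\le20N$ edges has fewer than $s/2$ colors with probability at most
$$2^s(20N/n_0)^{s/2}\le1000^{-s}.$$
By Lemma 5, we can fix a coloring in which this never happens.

A record is a set of edges. A dataset $T$ determines the edge set obtained by taking, from its $i$th record, the edges of color $i$. Fix a vertex $v_0$. Let $\mathcal F_v$ consist of the datasets whose edge set has $\{v\}\triangle\{v_0\}$ as its set of odd-degree vertices. It is nonempty because $H$ is connected. Toggling the edge $vv'$ in the record of its color gives the required bijection.

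Suppose that $T\in\mathcal F_u$ and $T'\in\mathcal F_{u'}$ differ in $k<10N$ records. The symmetric difference of their edge sets contains a path from $u$ to $u'$ with at most $k$ colors. This path has fewer than $20N$ edges, since otherwise its first $20N$ edges would have at least $10N$ colors. It therefore has at most $2k$ edges.

Let $d_T(u)$ be the Hamming distance from an arbitrary dataset $T$ to $\mathcal F_u$. We have shown that
$$\mathrm{dist}(u,u')\le2\big(d_T(u)+d_T(u')\big)\quad\text{whenever }d_T(u)+d_T(u')<10N. \tag{9}$$

**Extension to all datasets.** Let $r_T=\min_ud_T(u)$, attained at $u^*$. When $r_T\le N$, define on the metric graph
$$\Phi_T(p)=\max\{\mathrm{dist}(p,u)-4d_T(u):d_T(u)\le4N\},$$
and let $p_T$ be a minimizer. By (9), the term of $u$ is at most $\mathrm{dist}(p,u^*)+2r_T-2d_T(u)$. This has two consequences.

- Terms with $d_T(u)>3N$ are dominated by the term of $u^*$. Hence $|\Phi_T-\Phi_{T'}|\le4$ for neighbors with $r_T,r_{T'}\le N$.
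- We have $\Phi_T(u^*)\le0$, while $\Phi_T(p)\ge\mathrm{dist}(p,u^*)-4r_T$. Hence $\mathrm{dist}(p_T,u^*)\le4r_T$. In particular, $p_T=v$ for $T\in\mathcal F_v$.

For two such neighbors, (9) places both minimizers, and all the vertices in the two maxima, within $16N$ of $u^*$. That ball is an isometrically embedded tree. Along its geodesics, $\Phi_T$ is convex with slopes $\pm1$. So, on the ball,
$$\Phi_T(p)=\Phi_T(p_T)+\mathrm{dist}(p,p_T),$$
and likewise for $T'$. Evaluating each identity at the other minimizer and adding gives $\mathrm{dist}(p_T,p_{T'})\le4$.

Set $f_T=(1-r_T/N)f_{p_T}$ if $r_T\le N$, and $f_T=0$ otherwise. These functions are $1$-Lipschitz and $1$-smooth. For neighbors, $|r_T-r_{T'}|\le1$, so their gradients differ by at most $4/N+1/N$. ∎

### E.2 Proof of Theorem 2

**The family.** Let $g=\lfloor1/\varepsilon\rfloor$ and $N=\lfloor n/(10^8g)\rfloor=\Theta(\varepsilon n)$. The bound on $\tau$ in Proposition 2 has the form $2^{C_1D-16D^2}$. Choose the smallest sufficiently large $D$ for which this is at most $1/N$. Then $D=O(\sqrt{\log N})$ and $2^{16D^2}\le2^{O(D)}N$. Consequently,
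$$K=2^{10D^2}\le2^{O(D)}N^{5/8},\qquad\alpha\ge N^{-5/8}\,2^{-O(\sqrt{\log N})}.$$
In particular, $10K\le\varepsilon n\le m$ when $\varepsilon n$ is large.

Take the girth above $100N$ as well, and apply Lemma 4 to a component $H$ of $H_D$. Split a dataset of size $n$ into $g$ blocks of $n_0$ records, ignoring any remaining records. Average the $g$ resulting functions. The sensitivity is at most $5/(gN)=O(1/n)$, so dividing by an absolute constant $C_2\ge1$ gives an admissible family.

**The count.** Let $\mathcal A$ be $(\varepsilon,\delta)$-private. On neighbors, its output laws have total variation distance at most
$$\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}\le\frac\varepsilon2+\delta\le0.55\,\varepsilon .$$
Let $\mu_v$ be its output law on $g$ copies of one uniformly random element of $\mathcal F_v$, with the remaining records fixed. On these inputs, the objective is $f_v/C_2$. By the bijections of Lemma 4, $\mu_v$ and $\mu_{v'}$ have total variation distance at most $0.55$ when $v\sim v'$.

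Let $\mathcal G_v=\{q:\mathrm{Gap}_{f_v}(q)<\alpha\}$, and suppose that $\mu_v(\mathcal G_v)\ge5/6$ for every $v$. Write $\phi_v$ for the density of $\mu_v$ with respect to a common dominating measure. For every edge $vv'$,
$$\int_{\mathcal G_v\cap\mathcal G_{v'}}\min(\phi_v,\phi_{v'})\ge0.45-\frac13>\frac1{10}.$$
There are $10|V(H)|$ edges, so these integrals sum to more than $|V(H)|$.

On the other hand, for each $q$, the edges $vv'$ with $q\in\mathcal G_v\cap\mathcal G_{v'}$ form a forest. Root its components and assign each edge to its child endpoint. This assignment is injective, so
$$\sum_{vv':\,q\in\mathcal G_v\cap\mathcal G_{v'}}\min\big(\phi_v(q),\phi_{v'}(q)\big)\le\sum_v\phi_v(q).$$
Integrating shows that the same integrals sum to at most $|V(H)|$, a contradiction.

Hence, on some dataset, $\mathcal A$ has gap at least $\alpha/C_2$ with probability greater than $1/6$. ∎
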